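\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Threshold for Joint Encoding in a Network of Discretely Firing Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} Luttrell's objective function $D_1+D_2$, for a network of $M$ neurons that produces $n$ independent firing events, is studied for inputs on a closed $C^2$ manifold of dimension $d$, with a density bounded above and away from zero. Its global minima are shown to change character when $n$ is of order $n_*=M^{(d+2)/(d(d+1))}$. There is a constant $\theta>0$, depending on the input distribution, such that for $2\le n\le\theta n_*$ the sets of neurons that can fire together form a triangulation of the manifold by uniformly well-shaped simplices. For large $M$ and $n\ge n_*/\theta$ they do not triangulate it. On a 2-torus the threshold is $M^{2/3}$. It is also shown that, in every dimension, globally optimal Delaunay triangulations of a convex polytope have no slivers outside a boundary layer whose width is a constant multiple of the mesh size.

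\section{Introduction}

This paper determines when an optimal network of discretely firing neurons is a discrete copy of the manifold on which its input lies. Such a network is a joint encoder: each neuron represents one small patch, and the neurons that fire together are neighbours. Luttrell \cite{L1} introduced an objective function for $M$ neurons and $n$ firing events, and compared three prescribed types of encoder on a 2-torus. A joint encoder was best when $M\to\infty$ with $n$ fixed, but it could lose to a factorial encoder when $n\to\infty$ with $M$ fixed. A more refined comparison, still between prescribed types, was made in \cite{L2}. Neither comparison says how many firing events a joint encoder can tolerate when every network is allowed to compete. That number is found here, up to a constant factor, for every closed connected $C^2$ manifold and every input density bounded above and away from zero.

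Where should the threshold be expected? Take the spacing of the neurons as the unit of length, so that the curvature of the manifold is of order $\kappa=M^{-1/d}$. A flat simplex misses the manifold by about $\kappa$, which adds $n\kappa^2$ to a cost of order 1 per unit volume. This suggests the threshold $n\approx M^{2/d}$, which is wrong. A neuron at height $R$ above the manifold can cancel the error over a region of radius $R$ by firing with probability $\kappa/R$, at a cost $\kappa R$ per unit volume. This pays up to $R\approx n\kappa$, so the neuron saves about $n\kappa^2(n\kappa)^d$. An ordinary neuron is worth about 1, and the two values balance at $n\approx M^{(d+2)/(d(d+1))}$. The main work is to prove that no arrangement of neurons, anywhere on the manifold, can disturb the triangulation at a smaller order of $n$.

The idea that co-activation of neurons should recover the topology of the input goes back to Martinetz and Schulten \cite{MS}. In dimension 3 and above, dense reference vectors do not guarantee this, because of nearly flat simplices called slivers \cite{BGO}. Reconstruction algorithms therefore remove slivers by weighting or perturbing the points \cite{CDR,BDG2}. Luttrell's objective function has reappeared in dictionary learning \cite{TTMB}, and it is known that for given reference vectors in general position the optimal responses are supported on simplices of the ambient Delaunay triangulation \cite{MMT}. Here the reference vectors are optimised, and general position is deduced. In flat space the limit $n=\infty$ gives dual quantisation \cite{PW} and optimal Delaunay triangulations \cite{CX}. The latter are used to suppress slivers in practice \cite{ACYD}, and the lack of a guarantee that they do so is noted in \cite{WW}.

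Section \ref{sec:theory} states and proves the threshold theorem. Section \ref{sec:examples} applies it to topographic mappings and to the torus, and gives the guarantee for optimal Delaunay triangulations.

\section{Theory}\label{sec:theory}

The result is stated in section \ref{sub:result}, and three tools are prepared in sections \ref{sub:dual}--\ref{sub:flat}. Networks below the threshold are analysed in sections \ref{sub:project}--\ref{sub:below}, and networks above it in section \ref{sub:above}.

\subsection{Objective Function and Main Result}\label{sub:result}

Let $X\subset\mathbb R^N$ be a compact connected $C^2$ submanifold of dimension $d\ge1$, without boundary. The input distribution $\Pr$ has a density, with respect to volume on $X$, that lies between two positive constants. Let $X_0$ be the open set on which the second fundamental form of $X$ is non-zero. It is not empty, because it contains any point of $X$ farthest from the origin.

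A \emph{network} is a list $C=(c_1,\dots,c_M)$ of reference vectors in $\mathbb R^N$. A \emph{response} to an input $x$ is a probability vector $p$, where $p_j$ is the probability that a firing event occurs on neuron $j$. Neuron $j$ is \emph{active} if $p_j>0$. For $n\ge2$ independent firing events the objective function of \cite{L1} is
\begin{equation}\label{eq:objective}
D_1+D_2=\frac2n\int\Big(\sum_jp_j|x-c_j|^2+(n-1)\Big|x-\sum_jp_jc_j\Big|^2\Big)\,d\Pr(x).
\end{equation}
A response is \emph{optimal} if it minimises the integrand at $x$. A network is \emph{optimal} if, with optimal responses, it minimises (\ref{eq:objective}) among all networks of $M$ neurons.

The \emph{co-firing complex} $K$ consists of the sets of neurons that are active together in an optimal response to some $x\in X$. Its realisation $|K|$ is the space of probability vectors supported on a member of $K$. The geometry of a simplex of $K$ is that of the convex hull of its reference vectors, and an \emph{altitude} is the distance from one vertex to the affine hull of the others. Let $\pi$ be the nearest point projection onto $X$, and put
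\[
h=M^{-1/d},\qquad n_*=M^{\frac{d+2}{d(d+1)}}.
\]

\begin{theorem}\label{thm:main}
There are constants $\theta>0$ and $M_0$, depending only on $X$ and the input density, with the following properties.
\begin{enumerate}
\item[(a)] If $2\le n\le\theta n_*$, then in every optimal network:
\begin{enumerate}
\item[(i)] every $x\in X$ has a unique optimal response, which has at most $d+1$ active neurons;
\item[(ii)] every neuron is a vertex of $K$, and every simplex of $K$ has diameter at most $h/\theta$, has altitudes at least $\theta h$, and lies within $h^2/\theta$ of $X$;
\item[(iii)] the map $p\mapsto\pi(\sum_jp_jc_j)$ is a homeomorphism from $|K|$ onto $X$.
\end{enumerate}
\item[(b)] Along any sequence of optimal networks with $M\to\infty$ and $n/n_*\to\infty$, the probability that $x$ lies in $X_0$ and has an optimal response with at most $d+1$ active neurons tends to zero. In particular, if $M\ge M_0$ and $n\ge n_*/\theta$, then $\dim K>d$, so $|K|$ is not homeomorphic to $X$.
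\end{enumerate}
\end{theorem}

For the rest of section \ref{sec:theory}, $M$ is large and all lengths are divided by $h$. The rescaled manifold is still called $X$, and it carries the measure $\mu=M\Pr$. Put $\kappa=h$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that do not depend on $M$ or on position.

Let $P_x$ and $Q_x$ project onto the tangent space $T_x$ and the normal space at $x$. For $x,x'\in X$ and $t\in T_x$,
\begin{equation}\label{eq:geometry}
\begin{gathered}
|Q_x(x'-x)|\lesssim\kappa|x'-x|^2,\qquad \|Q_x-Q_{x'}\|\lesssim\kappa|x'-x|,\\
\dist(x+t,X)\lesssim\kappa|t|^2.
\end{gathered}
\end{equation}
The map $\pi$ is defined in a tube of radius $\gtrsim1/\kappa$, where its fibres are normal discs. Any ball of radius $r$ has measure $\lesssim r^d$, and it has measure $\gtrsim r^d$ if it is centred on $X$ and $r\le1/\kappa$. Hence $X$ can be covered by $O(1+Mr^{-d})$ balls of radius $r$ centred on $X$, and $X\cap B(o,5r)$ by $O(1)$ such balls.

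\subsection{Truncation and Duality}\label{sub:dual}

When $n$ is large, a neuron can influence very distant inputs. To limit this range, the second term of (\ref{eq:objective}) will be replaced by Huber's loss function \cite{Hu}. Below the threshold, the replacement will turn out to leave the minimum unchanged. Put $a=n-1$ and $b=1+1/a$. For $1\le U\le\infty$ define
\[
H(y)=\max_{|u|\le U}\Big(2u\cdot y-\frac{|u|^2}a\Big)=
\begin{cases}a|y|^2,&a|y|\le U,\\ 2U|y|-U^2/a,&a|y|\ge U.\end{cases}
\]
This function is convex, continuously differentiable and $2U$-Lipschitz. It is an increasing function of $|y|^2$ with slope at most $a$.

Write $y=x-\sum_jp_jc_j$ for the residual of a response, and $d_C$ for the distance to the nearest reference vector. The minimax theorem gives
\begin{equation}\label{eq:dual}
F_C(x):=\min_p\Big(\sum_jp_j|x-c_j|^2+H(y)\Big)=\max_{|u|\le U}\big(d_C(x+u)^2-b|u|^2\big).
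\end{equation}
The last expression is strictly concave in $u$, so it has a unique maximiser $u=u(x)$. A response attains the minimum exactly when
\begin{equation}\label{eq:kkt}
\begin{gathered}
\text{every active neuron is nearest to }x+u,\\
u=\phi y,\quad\text{where }\phi=\min(a,U/|y|).
\end{gathered}
\end{equation}
Let $E(C)=\int F_C\,d\mu$. For $U=\infty$ this is a constant multiple of the objective function (\ref{eq:objective}) with optimal responses. A measurable choice of minimising responses will always be understood.

Note that $d_C^2\le F_C\le nd_C^2$ and $|u|^2\le aH(y)\le aF_C$. By (\ref{eq:kkt}), an active neuron therefore satisfies
\begin{equation}\label{eq:crude}
|x-c_j|\le d_C(x)+2\min(U,nd_C(x)).
\end{equation}
Thus the active neurons of a minimising sequence stay bounded. The others may be moved onto $X$, so $E$ attains its minimum. Moreover
\begin{equation}\label{eq:total}
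\min E\lesssim M
\end{equation}
uniformly in $n$ and $U$. To see this, take the vertices of those cubes of a grid, of large constant spacing, that meet $X$. There are at most $M$ of them, and each input is a convex combination of vertices at bounded distance from it.

\subsection{The Value of a Neuron}\label{sub:value}

The next lemma shows that a neuron is worth an amount of order 1. Insertion and deletion arguments of this kind are used for ordinary vector quantisers in \cite{Gr}.

\begin{lemma}\label{lem:value}
Let $a\le\kappa^{-3}$, and let $C$ minimise $E$. There are positive constants $\Lambda$, $\rho_0$ and $\lambda$, independent of $n$ and $U$, such that:
\begin{enumerate}
\item[(i)] adding $N+1$ neurons to $C$ lowers $E$ by at most $\Lambda$;
\item[(ii)] $d_C\le\rho_0$ on $X$;
\item[(iii)] if $U\kappa$ is sufficiently small, every network $C'$ of $M-k$ neurons satisfies $E(C')\ge E(C)+\lambda k$.
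\end{enumerate}
\end{lemma}

\begin{proof}
(i) It is enough to remove $N+1$ neurons from the enlarged network at bounded cost. Fix its minimising responses. By (\ref{eq:crude}) and (\ref{eq:total}), after moving unused neurons onto $X$, all neurons lie within $O(\kappa^{-4})$ of $X$. By (\ref{eq:total}), at least $M/2$ of them satisfy $\int p_j(1+|x-c_j|^2)\,d\mu\lesssim1$. Put such a neuron in class $k$ if $2^k\le1+\dist(c_j,X)<2^{k+1}$, so that $\int p_j\,d\mu\lesssim4^{-k}$.

For $L\ge1$, class $k$ can be covered by $O(1+M(L2^k)^{-d})$ cubes of side $6L2^k$. The total number of cubes is $O(\log M+ML^{-d})$. If $L$ is a large constant, some cube therefore contains $2^N+N+1$ neurons of its class. Replace these by the $2^N$ vertices of the cube. Write each removed reference vector as a convex combination of the vertices, and divide its firing probability in the same proportions. No residual changes, and the cost rises by $O(4^k\int p_j\,d\mu)=O(1)$ for each removed neuron.

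(ii) Given $z\in X$, add the vertices of a simplex of bounded diameter that contains $B(z,1)$. On this ball the cost falls from at least $d_C^2$ to $O(1)$. By (i), $d_C(z)$ is bounded.

(iii) By (\ref{eq:total}), choose a constant $A$ with $E(C)\le(A-1)M$. It is enough to find a constant $0<\lambda\le1$ such that any network $C'$ with at most $M$ neurons and $E(C')\le AM$ can be improved by $\lambda$ by adding one neuron. This can then be repeated $k$ times, and the case $E(C')>AM$ is immediate.

For a small constant $r$, the set where $d_{C'}\ge2r$ has measure at least $M/2$. By averaging, it contains a point $z$ with $\int_{B(z,1)}F_{C'}\,d\mu\lesssim1$. Thus $F_{C'}\lesssim1$ on a subset of $B(z,1)$ of measure $\gtrsim1$. Add a neuron at $z$. For $x'$ in this subset and a small constant $s$, let $x$ be the nearby point of $X$ with $P_z(x-z)=sP_z(x'-z)$. Then $x=z+s(x'-z)+O(\kappa)$.

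Respond to $x$ with probability $1-s$ on $z$, together with $s$ times the response to $x'$. The residual is $s$ times that at $x'$, up to $O(\kappa)$. By convexity of $H$ the cost is $O(s+U\kappa)$, which is at most $r^2/2$ if $s$ and $U\kappa$ are small. The old cost at $x$ was at least $r^2$, and these points $x$ have measure $\gtrsim s^d$.
\end{proof}

\subsection{Non-Degeneracy in Flat Space}\label{sub:flat}

Let $Z\subset\mathbb R^d$ be a set whose points are uniformly separated and for which $d_Z$ is bounded. Let $\mathcal N(v)$ be the set of its points nearest to $v$. The convex hulls of these sets form the Delaunay subdivision of $\mathbb R^d$, in which every cell is a face of a $d$-dimensional cell. For $b\ge1$ define
\[
f_Z(x)=\max_{v\in\mathbb R^d}\big(d_Z(v)^2-b|v-x|^2\big).
\]
The value $b=1$ corresponds to $n=\infty$.

Call $(v,p)$ a \emph{solution} at $x$ if the probability vector $p$ is supported on $\mathcal N(v)$ and $x-\sum_jp_jz_j=(b-1)(v-x)$. The function being maximised is concave, and its first order condition says that $v$ is a maximiser exactly when it belongs to a solution. For any solution,
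\begin{equation}\label{eq:saddle}
\sum_jp_j|v'-z_j|^2-b|v'-x|^2\le f_Z(x)\qquad\text{for all }v',
\end{equation}
because the left side is concave and is stationary at $v'=v$. Every maximiser satisfies $|v-x|\le d_Z(v)$. The maximiser is unique if $b>1$. If $b=1$ it is unique when $x$ is interior to a $d$-dimensional cell, and so almost everywhere.

\begin{lemma}\label{lem:flat}
Let $\nu$ have a density between two positive constants. Suppose that $\int(f_{Z'}-f_Z)\,d\nu\ge0$ whenever $Z'$ is obtained by a sufficiently small displacement of one point of $Z$. Then every $\mathcal N(v)$ is affinely independent, so the Delaunay subdivision is a triangulation. At each $x$, all solutions have the same $p$.
\end{lemma}

\begin{proof}
Choose solutions $(v(x),p(x))$ measurably. Move $z_i$ by $s\xi$, and let $v_s(x)$ be a maximiser for the new set $Z_s$. Taking $v'=v_s$ in (\ref{eq:saddle}) gives
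\[
f_{Z_s}(x)-f_Z(x)\le p_i(x)\big(2s(z_i-v_s(x))\cdot\xi+s^2|\xi|^2\big).
\]
Here $p_i$ has bounded support, $v_s-x$ is bounded, and $v_s(x)\to v(x)$ wherever $v(x)$ is unique. Integrate, divide by $s$, and let $s\downarrow0$. Since $\xi$ is arbitrary,
\begin{equation}\label{eq:flatstat}
\int p_i(x)\,(z_i-v(x))\,d\nu(x)=0.
\end{equation}
This holds for every measurable choice of solutions.

If some $\mathcal N(v)$ is affinely dependent, then so is the vertex set $\mathcal N(v_0)$ of some $d$-dimensional cell. Choose $\alpha$ supported on it with $\sum\alpha_j=0$, $\sum\alpha_jz_j=0$ and some $\alpha_i\ne0$. Each $m$ in a small ball about the mean of these vertices is a convex combination of them, with weights $p$ that depend continuously on $m$ and are bounded below. The points $x=(m+(b-1)v_0)/b$ fill a ball $B$, on which $(v_0,p+\epsilon\alpha)$ and $(v_0,p-\epsilon\alpha)$ are both solutions for a small fixed $\epsilon>0$. Subtracting the two versions of (\ref{eq:flatstat}) gives $2\epsilon\alpha_i\nu(B)(z_i-v_0)=0$. This is impossible, because $|z_i-v_0|$ is the circumradius of the cell.

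Finally, let $(v,p)$ and $(v',p')$ be solutions at the same $x$. By (\ref{eq:saddle}), $p$ is supported on $\mathcal N(v')$. The means $\sum p_jz_j$ and $\sum p'_jz_j$ agree, because either $b=1$ or $v=v'$. Hence $p=p'$.
\end{proof}

This argument is related to the proofs that optimal quantisers put no mass on cell boundaries \cite{GL}, and that polyhedra of greatest volume inscribed in a sphere have triangular faces \cite{BH}. For $b>1$ the ball $B$ lies in a cell of Edelsbrunner's mixed complex \cite{Ed}.

\subsection{Projecting the Network onto the Manifold}\label{sub:project}

If part (a) of theorem \ref{thm:main} failed for every $\theta$, there would be a sequence of counterexamples with $\theta\to0$. Along it $M\to\infty$ and
\[
a^{d+1}\kappa^{d+2}=(a/n_*)^{d+1}\to0.
\]
Until the end of section \ref{sub:below}, limits are taken along this sequence. After passing to a subsequence, there are two cases. In each a truncation level $U$ and a small quantity $\gamma$ are chosen.
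\begin{itemize}
\item \emph{Case I: $a$ is bounded.} Take $U=\kappa^{-1/(d+4)}$ and $\gamma=U\kappa$, so that $U^{d+2}\gamma\to0$. Constants may depend on the bound for $a$.
\item \emph{Case II: $a\to\infty$.} Here $(1+a\kappa)^{d+2}/a\to0$. Choose $U$ so that $U/(1+a\kappa)\to\infty$ and $U^{d+2}/a\to0$, and take $\gamma=U^2/a$.
\end{itemize}
In both cases
\begin{equation}\label{eq:U}
\frac U{1+a\kappa}\to\infty,\qquad U\kappa\le\gamma,\qquad U^d\gamma\to0,\qquad U^2\kappa\to0.
\end{equation}

Let $C$ be any minimiser of the truncated $E$, and write $F=F_C$. By lemma \ref{lem:value}(iii) every neuron is active somewhere, so by (\ref{eq:crude}) it lies within $O(U)$ of $X$. Define
\begin{gather*}
z_j=\pi(c_j),\qquad w_j=c_j-z_j,\qquad \omega(x)=\sum_jp_j(x)w_j,\\
s_j=\min(|w_j|,1),\qquad \sigma=\max_js_j,\qquad \ell=1+U\sigma,
\end{gather*}
and let $Z$ be the list of the $z_j$. For $x\in X$ one has $|w_j|\le|x-c_j|$ and $|x-z_j|\le2|x-c_j|$. Hence (\ref{eq:geometry}) gives
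\begin{equation}\label{eq:normal}
\sum_jp_j|P_xw_j|\lesssim\kappa F,\qquad Q_xy=-\omega+O(\kappa F).
\end{equation}

\subsubsection{The Excess Cost}

Call a list $Z'$ of points of $X$ \emph{covering} if $d_{Z'}\le2\rho_0+1$ on $X$. The list $Z$ is covering, since $d_Z\le2\rho_0$. The cost of a covering list, with curvature ignored, is
\begin{align*}
G_{Z'}(x)&=\min_p\Big(\sum_jp_j|x-z'_j|^2+H\Big(P_x\Big(x-\sum_jp_jz'_j\Big)\Big)\Big)\\
&=\max_{t\in T_x,\ |t|\le U}\big(d_{Z'}(x+t)^2-b|t|^2\big).
\end{align*}
Put $\rho=2\rho_0+2$. Since $G_{Z'}\ge0$ and $U^2\kappa\to0$, the maximiser satisfies $|t|\le d_{Z'}(x+t)\le\rho$. The minimum therefore uses only points within $2\rho$ of $x$, so two covering lists that agree there have the same $G(x)$. For any network $C'$ that contains those points,
\begin{equation}\label{eq:G}
G_{Z'}(x)\le2\rho\,d_{Z'}(x),\qquad F_{C'}(x)\le G_{Z'}(x)+O(U\kappa).
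\end{equation}
The first bound follows by factorising $d_{Z'}(x+t)^2-|t|^2$. The second holds because the neglected normal residual is $O(\kappa)$.

Suppose that $k$ points of $Z$ are deleted, each within $\delta\le1$ of a surviving point. Then $G$ rises by at most $2\rho\delta$, and only within $2\rho$ of the deleted points. Fix a constant $\delta$ so small that $\int G\,d\mu$ rises by at most $\lambda k/2$. Call neuron $i$ \emph{crowded} if $|z_i-z_j|\le\delta$ for some $j\ne i$. Call neuron $j$ \emph{far} from $x$ if $|x-z_j|>4\rho$.

\begin{lemma}\label{lem:excess}
For a suitable constant $A$, put $e=F-G_Z+A\gamma$. At every $x\in X$:
\begin{enumerate}
\item[(i)] $|P_xu|\lesssim\ell$, and $|x-z_j|\lesssim\ell$ for every active $j$;
\item[(ii)] $e\ge\sum_jp_j|w_j|^2+\frac14\sum_{j\ \mathrm{far}}p_j|x-z_j|^2$, and in case II also $e\ge U|y|$;
\item[(iii)] $F\lesssim1+e$, and if $i$ is not crowded and $|x-z_i|\le r\le\delta/2$, then $1-p_i\lesssim r+e$.
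\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\sigma=1$, use $|u|\le U$ and (\ref{eq:crude}). Otherwise $|w_j|\le\sigma$ for every $j$, and with $t=P_xu$,
\begin{equation}\label{eq:range}
|x+u-c_j|^2=|x+t-c_j|^2+|Q_xu|^2+O\big(U\sigma+U\kappa|x-z_j|^2\big).
\end{equation}
Choose $k$ with $|x+t-c_k|\le\rho$. Since $F\ge0$, equation (\ref{eq:dual}) gives $|u|\le|x+u-c_k|$. As $U\kappa\to0$, equation (\ref{eq:range}) then gives $|t|^2\lesssim\ell$. For active $j$ one has $|x+u-c_j|\le|x+u-c_k|$, and (\ref{eq:range}) gives $|x-z_j|^2\lesssim\ell$.

(ii) Now let $t$ be the maximiser for $G_Z(x)$. Then
\[
F-G_Z=\sum_jp_j\big(|x+t-c_j|^2-d_Z(x+t)^2\big)+\Big(H(y)-2t\cdot y+\frac{|t|^2}a\Big).
\]
The last bracket is non-negative by the definition of $H$. In case II it is also at least $2U|y|-\gamma-2\rho|y|\ge U|y|-\gamma$. By (\ref{eq:geometry}) and $|w_j|\lesssim U$,
\[
|x+t-c_j|^2=|x+t-z_j|^2+|w_j|^2+O(U\kappa)(1+|x-z_j|^2).
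\]
Finally, $|x+t-z_j|^2-d_Z(x+t)^2$ is non-negative, and it is at least $\frac12|x-z_j|^2$ if $j$ is far. The error terms are absorbed by this quantity and by $A\gamma$.

(iii) By (\ref{eq:G}), $F\le2\rho\,d_Z(x)+e$. Under the stated conditions, $|x-c_j|\ge\delta/4$ for all $j\ne i$, so $(1-p_i)\delta^2/16\le F\le2\rho r+e$.
\end{proof}

\subsubsection{A Local Comparison}

Put $R=L\ell$, where $L$ is a large constant. In particular, $R\ge4\rho+2$, and $|x-z_j|<R$ whenever $j$ is active at $x$. Until $L$ is fixed, the hidden constants do not depend on it. Define
\[
W=\sup_{o\in X}\Big(\int_{B(o,R)}e\,d\mu+\#\{j\text{ crowded}:z_j\in B(o,R)\}\Big),
\]
which is finite, and
\[
\Gamma=\begin{cases}
W/L&\text{in case I},\\[1ex]
\displaystyle\frac UR\,\sup_{o\in X}\int_{B(o,R)}\sum_jp_j|x-z_j||w_j|\,d\mu&\text{in case II}.
\end{cases}
\]

\begin{lemma}\label{lem:compare}
Let a covering list $Z'$ be obtained from $Z$ by deleting $k\ge0$ points and moving others, with all changes inside $B(o,R)$. Then
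\begin{equation}\label{eq:compare}
\int_{B(o,R)}e\,d\mu+\lambda k\le\int(G_{Z'}-G_Z)\,d\mu+O\big(\Gamma+\gamma R^d+\gamma W\big).
\end{equation}
Consequently
\begin{equation}\label{eq:W}
W\lesssim\Gamma+\gamma R^d.
\end{equation}
\end{lemma}

\begin{proof}
Let $0\le\chi\le1$ be $1/R$-Lipschitz, equal to 1 on $B(o,3R)$ and to 0 outside $B(o,4R)$. Form a network $C'$ by replacing each $c_j$ by $c_j-\chi(z_j)w_j$, and then making the changes that turn $Z$ into $Z'$. On $B(o,2R)$, equation (\ref{eq:G}) gives
\[
F_{C'}-F\le G_{Z'}-G_Z-e+O(\gamma).
\]
Elsewhere $G_{Z'}=G_Z$, and the old response may be kept, because it uses no neuron with $z_j\in B(o,R)$. Outside $B(o,5R)$ its cost is unchanged.

Consider the remaining inputs. By (\ref{eq:geometry}), the term $\sum p_j|x-c_j|^2$ rises by at most $O(U\kappa F)$. Put
\[
\Delta=\sum_jp_j(\chi(z_j)-\chi(x))w_j,\qquad\text{so that}\qquad|\Delta|\le\frac1R\sum_jp_j|x-z_j||w_j|.
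\]
The new residual is $y+\chi(x)\omega+\Delta$. By (\ref{eq:normal}) it differs by $O(\kappa F)$ from
\[
y'=P_xy+(1-\chi(x))Q_xy+Q_x\Delta.
\]
The cost therefore rises by at most $H(y')-H(y)+O(U\kappa F)$. In case II use $H(y')-H(y)\le2U|\Delta|$. In case I, lemma \ref{lem:excess}(i) gives $|\Delta|\lesssim L^{-1}\sum p_j|w_j|$, so (\ref{eq:normal}) and lemma \ref{lem:excess}(ii) give
\[
H(y')-H(y)\le a\big(2|Q_xy||\Delta|+|\Delta|^2\big)\lesssim e/L+U\kappa F.
\]
Now use $U\kappa F\lesssim\gamma(1+e)$, and cover $X\cap B(o,5R)$ by $O(1)$ balls of radius $R$. Since $E(C')\ge E(C)+\lambda k$, this proves (\ref{eq:compare}).

Join two neurons when their projections are within $\delta$, and 2-colour a spanning forest of the resulting graph. Among the crowded neurons with $z_j\in B(o,R)$, delete those of the more frequent colour. Each has a surviving neighbour, so $\int(G_{Z'}-G_Z)\,d\mu\le\lambda k/2$. Take the supremum over $o$ in (\ref{eq:compare}), and absorb the term $\gamma W$, to obtain (\ref{eq:W}).
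\end{proof}

\subsubsection{Absence of Defects}

The comparison is completed by bounding $\Gamma$ in terms of $W$.

\begin{lemma}\label{lem:nodefect}
For large $M$ no neuron is crowded. Moreover $U\sigma\to0$ and $\sigma\lesssim U/a$. Uniformly over lists $Z'\subset X$ obtained by moving one point of $Z$ a distance at most 1,
\begin{equation}\label{eq:stable}
\int(G_{Z'}-G_Z)\,d\mu\ge-o(1).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Case I.} Fix $L$ so large that (\ref{eq:W}) gives $W\lesssim\gamma R^d\lesssim\gamma U^d$. Then $W\to0$, so no neuron is crowded. For $x\in X\cap B(z_i,r)$ with $r\le\delta/2$, lemma \ref{lem:excess} gives
\[
s_i^2\le p_i|w_i|^2+(1-p_i)s_i^2\lesssim e+rs_i^2.
\]
Take $r$ to be a small constant and average over $x$. This gives $\sigma^2\lesssim W$, and so $(U\sigma)^2\lesssim U^{d+2}\gamma\to0$. The bound $\sigma\lesssim U/a$ is trivial in this case.

\emph{Case II.} Put $S=\sup_o\sum_{z_j\in B(o,R)}s_j$. Let $\sum'$ denote a sum over the neurons that are far from $x$ or have $|w_j|>1$. By lemma \ref{lem:excess}(ii),
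\begin{equation}\label{eq:exceptional}
{\sum_j}'\,p_j(1+|x-z_j|)|w_j|\lesssim\sigma e.
\end{equation}
Indeed, if $\sigma<1$ then only far neurons occur and $|w_j|\le\sigma$. If $\sigma=1$, use $2|x-z_j||w_j|\le|x-z_j|^2+|w_j|^2$ for the far neurons and $|w_j|\le|w_j|^2$ for the others. A neuron omitted from $\sum'$ has $|w_j|=s_j$ and $|x-z_j|\le4\rho$, so it follows that
\begin{equation}\label{eq:Gamma}
\Gamma\lesssim\frac UR(\sigma W+S).
\end{equation}

To bound $S$, let $s_i^*$ be the largest $s_j$ with $|z_j-z_i|\le4\rho+1$. Suppose that $i$ is not crowded and $x\in X\cap B(z_i,r)$, where $r\le\delta/2$. By (\ref{eq:exceptional}),
\[
s_i\le p_i|w_i|+(1-p_i)s_i^*\le|\omega|+O(\sigma e)+2(1-p_i)s_i^*.
\]
Equation (\ref{eq:normal}) and lemma \ref{lem:excess} give $|\omega|\lesssim(e+\gamma)/U$ and $1-p_i\lesssim r+e$. Since $s_i^*\le\sigma$, averaging over $x$ gives
\[
Us_i\lesssim\ell r^{-d}\int_{B(z_i,r)}e\,d\mu+\gamma+rUs_i^*.
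\]
Sum this over the uncrowded neurons with $z_i\in B(o,R)$. They are $\delta$-separated, so there are $O(R^d)$ of them, their balls are disjoint, and each $j$ supplies $s_i^*$ for only $O(1)$ of them. The crowded neurons contribute at most $U\sigma W$. Thus
\[
US\lesssim r^{-d}\ell W+\gamma R^d+rUS.
\]
Taking $r$ to be a small constant, independent of $L$, gives
\begin{equation}\label{eq:S}
US\lesssim\ell W+\gamma R^d.
\end{equation}

Equations (\ref{eq:Gamma}) and (\ref{eq:S}) give $\Gamma\lesssim W/L+\gamma R^d$. Fix $L$ so large that (\ref{eq:W}) gives $W\lesssim\gamma R^d\lesssim\gamma\ell^d$. Since $\ell\le2U$, this tends to zero, so no neuron is crowded. By (\ref{eq:S}),
\[
\ell-1=U\sigma\le US\lesssim\gamma\ell^{d+1}=o(\ell).
\]
Hence $\ell\to1$, and then $U\sigma\lesssim\gamma=U^2/a$.

In both cases the error term in (\ref{eq:compare}) tends to zero. Taking $k=0$ there proves (\ref{eq:stable}).
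\end{proof}

\subsection{Removing the Truncation}\label{sub:remove}

The distance of the neurons from $X$ can now be found from their stationarity condition. The exponential weights used below come from the study of $L^2$ projections onto finite element spaces \cite{DDW}.

\begin{lemma}\label{lem:remove}
Every neuron satisfies $|w_i|\lesssim\kappa$, and $|u|\lesssim1+a\kappa$ on $X$.
\end{lemma}

\begin{proof}
Since $\ell\to1$, lemma \ref{lem:excess}(i) shows that $|P_xu|$ is bounded and that active neurons lie at bounded distance from $x$. Using the minimising weights for $G_Z$ as a response for $C$ gives $F\le G_Z+O(U\sigma+U\kappa)$, so $e\to0$ uniformly. Equation (\ref{eq:normal}) becomes $Q_xy=-\omega+O(\kappa)$, and therefore $|Q_xy|\lesssim U/a$.

It follows that $\phi\gtrsim a$ in (\ref{eq:kkt}). For if $\phi<a$, then $|u|=U$, so $|Q_xu|\ge|u|/2$. Hence $|y|\le2|Q_xy|\lesssim U/a$, and $\phi=U/|y|\gtrsim a$.

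Differentiating the cost with respect to $c_i$, with the responses held fixed, gives $\int p_i(c_i-x-u)\,d\mu=0$. Take the scalar product with $w_i$. Where $i$ is active,
\[
w_i\cdot(c_i-x)=|w_i|^2+O(\kappa|w_i|),\qquad w_i\cdot u=-\phi\,w_i\cdot\omega+O(a\kappa|w_i|).
\]
Thus $\int\phi\,p_i\,w_i\cdot\omega\,d\mu\le O(a\kappa|w_i|)$.

Fix $o\in X$ and $0<\beta\le1$. Put $\chi(x)=\exp(-\beta|x-o|)$, $\chi_i=\chi(z_i)$ and $V=\sum_i\chi_i|w_i|^2$. If $i$ is active at $x$, then $\chi_i$ and $\chi(x)$ are comparable, and they differ by $O(\beta\chi_i)$. Multiplying the last inequality by $\chi_i/a$ and summing therefore gives
\begin{equation}\label{eq:weighted}
\int\chi|\omega|^2\,d\mu\lesssim\beta V+\kappa\sum_i\chi_i|w_i|.
\end{equation}

Define $s_i^*$ as in the previous proof. On $B(z_i,r)$ one has $|w_i|\le|\omega|+2(1-p_i)s_i^*$, where $1-p_i\lesssim r+o(1)$. Square this, average over the ball, and sum with the weights $\chi_i$. The result is
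\[
V\lesssim r^{-d}\int\chi|\omega|^2\,d\mu+(r+o(1))^2V.
\]
Choose first $r$ and then $\beta$ to be small constants. With (\ref{eq:weighted}) this gives $V\lesssim\kappa\sum\chi_i|w_i|\lesssim\kappa V^{1/2}$, because $\sum\chi_i\lesssim1$ by separation. Taking $o=z_i$ gives $|w_i|\lesssim\kappa$. Finally, $|u|\le|P_xu|+a|Q_xy|\lesssim1+a\kappa$.
\end{proof}

By (\ref{eq:U}), $|u|<U$ everywhere on $X$ when $M$ is large. The concave maximum in (\ref{eq:dual}) is then unchanged if the constraint on $u$ is dropped, so the truncated and untruncated costs of $C$ agree. Truncation never raises a cost, so the two problems have the same minimum value. Hence every optimal network also minimises the truncated $E$. All of the preceding results therefore apply to the given sequence of optimal networks and to their optimal responses, with $u=ay$.

\subsection{Below the Threshold}\label{sub:below}

\begin{proof}[Proof of theorem \ref{thm:main}(a)]
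Every neuron is active somewhere, and the simplices of $K$ have bounded diameter. By lemma \ref{lem:remove} and (\ref{eq:geometry}), they lie within $O(\kappa)$ of $X$, which is $O(h^2)$ in the original units. So each counterexample far along the sequence has a point $o\in X$ with one of the following defects: conclusion (i) fails at $o$; a simplex at bounded distance from $o$ has an altitude less than $\theta$; or $o$ does not have exactly one preimage in $|K|$. (A continuous bijection from the compact space $|K|$ onto $X$ is a homeomorphism.)

Move $o$ to the origin and $T_o$ to $\mathbb R^d\times\{0\}$, and pass to a subsequence. Then $b$ converges in $[1,2]$, and $\mu$ converges locally to a measure $\nu$ on $\mathbb R^d$ with density between two positive constants. Both $Z$ and $C$ converge locally to a $\delta$-separated set $Z_\infty\subset\mathbb R^d$ with $d_{Z_\infty}\le2\rho_0$. Neurons at bounded distance from $o$ may be identified with their limits.

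The maximisers that define $G$ are bounded, so $G_Z$ converges locally uniformly to $f_{Z_\infty}$. The same holds after one point is moved. By (\ref{eq:stable}), lemma \ref{lem:flat} applies, and the Delaunay subdivision of $Z_\infty$ is a triangulation $K_\infty$.

Suppose that inputs converge to $x$, that their optimal responses converge to $p$, and that the tangential parts of their vectors $u$ converge to $t$. By (\ref{eq:range}), a neuron that is active infinitely often along this sequence belongs to $\mathcal N(x+t)$. The relation $u=ay$ gives $x-\sum p_jz_j=(b-1)t$ in the limit. Thus $(x+t,p)$ is a solution at $x$. This has two consequences for large $M$.
\begin{enumerate}
\item In any fixed bounded region, every active set is a simplex of $K_\infty$. Otherwise one of finitely many other sets would be active along a subsequence, and would lie in some $\mathcal N(v)$.
\item Every fixed $d$-simplex of $K_\infty$ belongs to $K$. If it has barycentre $m$ and circumcentre $v$, then the uniform weights on its vertices give a solution at $x=(m+(b-1)v)/b$. By the uniqueness in lemma \ref{lem:flat}, the responses to inputs that converge to $x$ converge to these weights.
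\end{enumerate}
Hence $K$ agrees with $K_\infty$ in any fixed bounded region. In particular, the altitudes there are bounded below, and the active sets are affinely independent and have at most $d+1$ members. Two optimal responses to $o$ have the same residual $u/a$. Their average is also optimal, so the union of their supports is affinely independent, and they coincide. This excludes the first two defects.

Let $B$ be the closed unit ball of $\mathbb R^d$. Define $g:B\to\mathbb R^d$ by sending each vertex of $K_\infty$ to the corresponding $P_oc_j$ and extending affinely on each simplex. Then $\mathrm{id}-g$ tends to zero on $B$, and so does its Lipschitz constant. By the contraction mapping theorem, $g$ has exactly one zero in $B$. This zero gives a point $\sum p_jc_j$ of the normal space at $o$, at bounded distance from $o$, and so gives a preimage of $o$. Conversely, any preimage gives a point of that normal space within $O(\kappa)$ of $o$, and so arises from a zero of $g$ in $B$. This excludes the third defect.
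\end{proof}

\subsection{Above the Threshold}\label{sub:above}

Here $U=\infty$, $M\to\infty$ and $a^{d+1}\kappa^{d+2}\to\infty$. The residual $y=u/a$ does not depend on the choice of optimal response. It will be shown that the residual is usually much smaller than $\kappa$, and that $d+1$ active neurons can seldom achieve this on $X_0$.

\begin{proof}[Proof of theorem \ref{thm:main}(b)]
The first claim is that, for every fixed $\epsilon>0$,
\begin{equation}\label{eq:smallres}
\mu\{|y|\ge\epsilon\kappa\}=o(M).
\end{equation}
When $a\ge\kappa^{-3}$ this follows from $a\int|y|^2\,d\mu\lesssim M$. Otherwise lemma \ref{lem:value}(i) applies. Given $o\in X$ and $R>0$, add the vertices of a simplex of diameter $O(R)$ that contains $B(o,2R)$. For $x\in B(o,R)$ with $y\ne0$, put $s=|y|/(R+|y|)$. Use $1-s$ times the old response, together with $s$ times the barycentric coordinates of $x+Ry/|y|$. The new residual is zero, so the cost falls by at least $a|y|^2-AR|y|$ for some constant $A$.

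Take $R=\min(\epsilon a\kappa/(2A),1/\kappa)$. The saving is then at least $a\epsilon^2\kappa^2/2$ wherever $|y|\ge\epsilon\kappa$, so this part of $B(o,R)$ has measure at most $2\Lambda/(a\epsilon^2\kappa^2)$. Now $O(MR^{-d})$ such balls cover $X$. Also $a\kappa^2R^d$ is at least a constant, depending on $\epsilon$, times $\min(a^{d+1}\kappa^{d+2},\kappa^{-d})$, which tends to infinity. This proves (\ref{eq:smallres}).

Let $Y$ be the set of $x\in X_0$ that have $|y|<\epsilon\kappa$ and an optimal response with at most $d+1$ active neurons. Given $\eta>0$, it remains to choose $\epsilon\le1$ so that $\mu(Y)\lesssim\eta M$ for large $M$.

Discard the inputs with $F_C>1/\eta$, and those points of $X_0$ at which the second fundamental form of the original manifold has norm below a small constant $c_\eta$. This loses measure $O(\eta M)$. Cover the rest of $Y$ by $O(M)$ unit balls, centred at a maximal 1-separated subset of it. Radii $\eta^{-1/2}=r_1<\dots<r_{d+1}$, independent of $M$, will be chosen below. Discard any ball whose centre is within $r_k+1$ of more than $(r_k+1)^d/\eta$ neurons, for some $k$. Each neuron is within $r_k+1$ of $O((r_k+1)^d)$ centres, so only $O(\eta M)$ balls are lost.

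Consider a remaining input $x$ in a remaining ball $B(o,1)$, with such a response. At least one active neuron is within $r_1$ of $x$. There are two possibilities.

\emph{Some active neuron is farther than $r_{d+1}$ from $x$.} The numbers of active neurons within $r_1,\dots,r_{d+1}$ of $x$ all lie between 1 and $d$. So for some $k\le d$ no active neuron is at a distance in $(r_k,r_{k+1}]$. The active neurons within $r_k$ span a plane $\Pi$ of dimension less than $d$, and
\[
\dist(x,\Pi)\le|y|+\sum_{|x-c_j|>r_{k+1}}2p_j|x-c_j|\le\kappa+\frac2{\eta r_{k+1}}.
\]
The number of possible planes is bounded in terms of $r_k$ and $\eta$. By projection onto $T_o$, each accounts for measure $O(\kappa+1/(\eta r_{k+1}))$ in $B(o,1)$. Choose the radii successively so that the total is at most $\eta$ for large $M$.

\emph{All active neurons are within $r_{d+1}$ of $x$.} Then $x$ is within $\epsilon\kappa$ of one of a bounded number of planes of dimension at most $d$. For a suitable unit normal $\xi$ at $o$, the points of $X\cap B(o,1)$ satisfy
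\[
\xi\cdot(x-o)=\kappa q(t)+o(\kappa),\qquad t=P_o(x-o),
\]
where $q$ is a quadratic form of norm $\gtrsim c_\eta$, and the error is uniform. The projection of any one of the planes onto $T_o\oplus\mathbb R\xi$ lies in a hyperplane, with unit normal $(\alpha,\alpha_0)$ say. The inputs close to that plane therefore satisfy
\[
\big|\kappa^{-1}\alpha\cdot t+\alpha_0q(t)-\text{constant}\big|\le\epsilon+o(1).
\]
This polynomial has degree at most 2, and one of its non-constant coefficients is bounded below in size in terms of $\eta$. The inequality thus holds on a set of measure at most $A_\eta\sqrt{\epsilon+o(1)}$, where $A_\eta$ does not depend on the plane. Choose $\epsilon$ so that the total over all the planes is at most $\eta$ for large $M$.

Summing over the balls gives $\mu(Y)\lesssim\eta M$, which proves the limit statement. Since $\Pr(X_0)>0$, there is no sequence of optimal networks with $M\to\infty$, $n/n_*\to\infty$ and $\dim K\le d$. This gives the last statement of the theorem, after reducing $\theta$ if necessary.
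\end{proof}

\section{Examples}\label{sec:examples}

Sections \ref{sub:topo} and \ref{sub:torus} apply theorem \ref{thm:main} to the phenomena discussed in \cite{L1}. Section \ref{sub:odt} treats a flat input space, where non-degeneracy survives even at $n=\infty$.

\subsection{Piecewise Linear Topographic Mappings}\label{sub:topo}

Assume that $2\le n\le\theta n_*$, and take an optimal network. Its optimal response is unique, and hence continuous, on $X$. Let $\tau$ be the active simplex at $x$, let $v_\tau$ be its circumcentre, and let $\beta_i(x)$ be the barycentric coordinates of the orthogonal projection of $x$ onto its affine hull. By (\ref{eq:kkt}), the point $nx-(n-1)\sum p_jc_j$ projects to $v_\tau$. Therefore
\[
p_i(x)=\frac{n\beta_i(x)-\beta_i(v_\tau)}{n-1},\qquad i\in\tau.
\]
This is the piecewise linear behaviour described in \cite{L1}. The bound on the altitudes shows that its slopes are $O(M^{1/d})$, uniformly in $n$.

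If one firing event occurs on neuron $i$, the next occurs on neuron $j$ with probability
\[
\Pr(j|i)=\frac{\int p_ip_j\,d\Pr}{\int p_i\,d\Pr}.
\]
For $j\ne i$ this is positive exactly when $\{i,j\}$ is an edge of the triangulation $K$. The network thus acquires a neighbourhood function suited to $X$, although neither a lattice nor the dimension $d$ appears in (\ref{eq:objective}).

\subsection{The 2-Torus}\label{sub:torus}

Let the input be uniform on $S^1\times S^1\subset\mathbb R^4$. Then $X_0=X$ and $n_*=M^{2/3}$. If $2\le n\le\theta M^{2/3}$, every optimal network triangulates the torus, and no input activates more than three neurons. If $M\to\infty$ and $n/M^{2/3}\to\infty$, all but a vanishing fraction of the inputs activate at least four.

A triangulating encoder therefore loses its optimality at every large $M$, and it does so well before the value $n\approx M$ at which the curvature error would be comparable with the total cost. For a circle the threshold is $M^{3/2}$, and for a 3-torus it is $M^{5/12}$.

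\subsection{Optimal Delaunay Triangulations}\label{sub:odt}

Let $\Omega\subset\mathbb R^d$ be a convex polytope with non-empty interior, carrying a probability density that lies between two positive constants. An \emph{optimal Delaunay triangulation} minimises the mean error of piecewise linear interpolation of $|x|^2$, among all triangulations of $\Omega$ with at most $M$ vertices \cite{CX}. Again put $h=M^{-1/d}$.

\begin{theorem}\label{thm:odt}
There is a constant $\theta>0$, depending only on $\Omega$ and the density, with the following property. In any optimal Delaunay triangulation, let $\tau$ be a $d$-simplex with a vertex at distance at least $h/\theta$ from $\partial\Omega$. Then $\tau$ has circumradius at most $h/\theta$ and altitudes at least $\theta h$, and no other vertex lies within $\theta h$ of its circumsphere.
\end{theorem}

The last property is called protection in \cite{BDG1}.

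\begin{proof}
Rescale as before. It is enough to consider large $M$. For a finite set $C$ with convex hull $\Omega$, linear programming duality gives
\[
f_C(x)=\min\Big\{\sum_jp_j|x-c_j|^2:\sum_jp_jc_j=x\Big\}=\max_v\big(d_C(v)^2-|v-x|^2\big).
\]
The interpolation error of a triangulation with vertex set $C$ is at least $f_C$, with equality almost everywhere exactly when its simplices have empty circumspheres. Thus an optimal triangulation has empty circumspheres, and its vertex set $C$ minimises $\int f_C\,d\mu$.

\emph{Covering.} Adding $d+1$ points of $\Omega$ lowers this cost by $O(1)$. Indeed, if the enlarged set has more than $M$ points, at least $M/2$ of them have $\int p_j\,d\mu\le2$. A grid of spacing $L$ cuts $\Omega$ into $O(1+ML^{-d})$ polytopes, each with at most $k_0$ vertices, where $k_0$ depends only on $\Omega$. For a large constant $L$, one piece contains $k_0+d+1$ of these points. Replacing them by the vertices of the piece costs $O(1)$, as in lemma \ref{lem:value}(i), and preserves the convex hull. Every unit ball centred in $\Omega$ contains a simplex of volume $\gtrsim1$ that lies in $\Omega$. Adding its vertices shows that $d_C\le\rho_0$ on $\Omega$ for some constant $\rho_0$.

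\emph{Locality.} Put $\rho=\rho_0+1$, and consider any set $C'$ with convex hull $\Omega$ and $d_{C'}\le\rho$ on $\Omega$. Call the distance of a point of $\Omega$ from $\partial\Omega$ its depth. Suppose that the closed ball of centre $v$ and radius $d_{C'}(v)$ contains a point $q$ of depth greater than $2\rho$. If $|v-q|>2\rho$, the point at distance $2\rho$ from $q$ towards $v$ would lie in $\Omega$ and be at least $2\rho$ from $C'$, which is impossible. So $v\in\Omega$, and the radius is at most $\rho$.

Consequently a vertex of depth greater than $2\rho$ is used only by inputs within $2\rho$ of it. At an input of depth greater than $2\rho$, every maximiser satisfies $|v-x|\le d_{C'}(v)\le\rho$, and so $f_{C'}(x)\le2\rho\,d_{C'}(x)$.

\emph{Separation.} Suppose that a vertex of depth greater than $4\rho$ is within $\delta\le1$ of another vertex. Deleting it raises $f_C$ by at most $2\rho\delta$, on a set of bounded measure. By comparing volumes, there is a point $z$ of depth greater than $4\rho$ with $d_C(z)\gtrsim1$. Inserting $z$ lowers the cost near $z$ from at least $d_C(x)^2$ to at most $2\rho|x-z|$, which saves a fixed positive amount. Optimality therefore forces $\delta\gtrsim1$.

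\emph{Non-degeneracy.} If the theorem were false, there would be counterexamples with $\theta\to0$. Centre them at the given vertex of $\tau$, whose depth tends to infinity. Along a subsequence, the vertex sets converge locally to a separated set $Z_\infty$ with $d_{Z_\infty}\le\rho_0$, and the measures converge locally to a measure with density between two positive constants. By locality, optimality under the displacement of one point passes to the limit, so lemma \ref{lem:flat} applies with $b=1$.

The circumradius of $\tau$ is at most $\rho$, so its circumcentre may be assumed to converge to a point $v$. Its vertices converge to $d+1$ distinct points of $\mathcal N(v)$. If an altitude tended to zero, or another vertex approached the circumsphere, then $\mathcal N(v)$ would be affinely dependent. This contradicts the lemma.
\end{proof}

\section{Conclusions}

For inputs on a closed $C^2$ manifold of dimension $d$, with a density bounded above and away from zero, the global minima of $D_1+D_2$ triangulate the manifold from $n=2$ up to a number of firing events of order $M^{(d+2)/(d(d+1))}$, and cease to do so beyond that order. Within this range the firing probabilities are unique and piecewise linear, and they define a topographic mapping. In a convex polytope the simplices away from the boundary remain well shaped even at $n=\infty$.

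The constants come from compactness arguments and are not explicit. The results concern global minima, so they do not exclude defects in local minima found by gradient descent. The optimal network above the threshold has not been identified, and in particular it is not claimed to be a factorial encoder.

\end{document}
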